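\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Probe}{\textsc{Probe}}

\title{Which LLM to Ask Next -- The Generation Cost of Best-of-$\infty$ Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best-of-$\infty$ answer of a weighted ensemble of $K$ large language models (LLMs) is the most probable answer of their mixture. We ask how many generations it takes to find this answer with error probability $\delta$ when we may choose which LLM to call. For two answers separated by a gap $\Delta$, voting over pooled generations costs order $\log(1/\delta)/\Delta^2$. We give an algorithm, for arbitrary weights and an unknown countable answer set, whose cost is governed by two other quantities. The first, $T$, counts only the randomness within each LLM and can be as small as $1/\Delta$. The second is a missing mass, which counts randomness that has not yet been observed. On every instance with a unique best answer, the expected cost is optimal up to a universal constant, provided that $\log(1/\delta)$ is at least $K$ and at least a polylogarithm of $1/\Delta$. For larger $K$ the missing mass cannot be avoided. For two answers, weights of comparable size and $\delta\le1/64$, we prove a minimax lower bound for every profile of variances, and it matches the algorithm up to constants and an iterated logarithm of $1/\Delta$. In particular, for equal weights, the usual change-of-measure bound $T\log(1/\delta)$ can be too small by a factor of order $\sqrt{K/\log(1/\delta)}$.
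\end{abstract}

\section{Introduction}\label{sec_intro}

Large language models (LLMs) often answer reasoning questions more reliably when they are sampled many times and the most frequent answer is returned \citep{wang2023}. \citet{komiyama2025} call the limit of infinitely many samples best-of-$\infty$ and extend it to ensembles. Given weights on $K$ LLMs, the best-of-$\infty$ answer is the mode of the weighted mixture of their answer distributions. They optimize the weights by an integer program and find that the ensemble can beat each of its members.

To approach this limit with finitely many generations, they draw an LLM at random according to the weights, add its answer to a common pool, and stop when the pool has a clear leader. Their bound on the number of generations grows as $1/\Delta^2$, where $\Delta$ is the gap between the two leading answers. No rule that looks only at the pool can avoid this rate in general \citep{shah2020}.

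In this scheme the weights do two jobs: they define the answer we want, and they decide which LLM to call. Only the first job is necessary. Suppose that two LLMs of nearly equal weight disagree, and that each always gives the same answer. The pool looks like a nearly fair coin, but all of its randomness comes from our own choice of LLM. Ensembles are useful because their members differ, so we should ask what best-of-$\infty$ costs once this choice is made well.

The natural plan is to spend calls on the LLMs whose answers vary. However, these change from problem to problem and must be discovered at test time. An LLM that has repeated itself twenty times may be deterministic, or it may dissent once in fifty calls. Many such LLMs together can change the winner. We determine the price of this uncertainty.

Section~\ref{sec_finite} defines an explicit complexity $N^*$ from a variance term $T$ and a missing-mass term, and shows that every procedure with error probability $\delta$ needs order $T\log(1/\delta)$ calls. Section~\ref{sec_alg} gives an algorithm for arbitrary weights and any countable answer set. When the best answer is unique, its expected cost is a constant times $N^*$, plus a term that does not depend on $\delta$. The bound has no logarithm of the number of LLMs or of the number of answers. The saving over pooled voting can be a factor of order $1/\Delta$, or of order $K^2$.

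Section~\ref{sec_lower} shows that the missing-mass term is necessary. For two answers and weights of comparable size, a procedure needs order $N^*$ calls in the worst case even if it is told approximately the variances of the LLMs that may be noisy, as long as it is not told which LLMs they are. This part of the cost is invisible to the usual analysis in the limit $\delta\to0$. Appendix~\ref{sec_related} reviews earlier work and credits the tools that we use.

\section{Best-of-$\infty$ ensembles in finite samples}\label{sec_finite}

Fix a problem and known weights $w_1,\dots,w_K>0$ that sum to one. A call to LLM $i$ returns an independent draw from an unknown distribution $p_i=(p_{ia})_{a\in\cA}$, where $\cA$ is countable and $|\cA|\ge2$. We call $p=(p_1,\dots,p_K)$ an instance and write
\[
\bar p_a=\sum_i w_ip_{ia},\qquad \bar p_*=\max_a\bar p_a,\qquad v_{ia}=p_{ia}(1-p_{ia}).
\]
A \emph{best answer} is a maximizer of $\bar p$. When it is unique we denote it by $a^*$. The gaps are $\Delta_a=\bar p_*-\bar p_a$ for $a\ne a^*$, and $\Delta_{a^*}=\Delta=\min_{a\ne a^*}\Delta_a$.

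A procedure chooses each LLM on the basis of earlier answers, stops after $\tau$ calls, and returns an answer. It is \emph{$\delta$-correct} if, on every instance, it stops and returns an answer that is not best with probability at most $\delta$, and if it stops almost surely whenever the best answer is unique. On a benchmark without ties, its expected accuracy is then within $\delta$ of the best-of-$\infty$ accuracy. Throughout,
\[
\delta\le1/4,\qquad L=\log(1/\delta).
\]
The letters $c$ and $C$ denote positive constants, which are universal unless stated otherwise.

\subsection{Variance within the LLMs}

If LLM $i$ receives $n\pi_i$ calls, the weighted sum of the empirical frequencies of $a$ has variance $n^{-1}\sum_iw_i^2v_{ia}/\pi_i$. Disagreement between LLMs does not enter. Define
\begin{equation}\label{eq_T}
T=\frac1\Delta+\inf_{\pi}\,\sup_{a\in\cA}\ \frac1{\Delta_a^2}\sum_i\frac{w_i^2v_{ia}}{\pi_i},
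\end{equation}
where $\pi$ ranges over positive probability vectors. With two answers, $v_{ia}=v_i$ does not depend on $a$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq_Ttwo}
T=\frac1\Delta+\frac{S^2}{\Delta^2},\qquad S=\sum_iw_i\sqrt{v_i}.
\end{equation}

\begin{theorem}{\rm (Lower bound on every instance)}\label{thm_T}
Every $\delta$-correct procedure satisfies $\E[\tau]\ge TL/51$ on every instance with a unique best answer.
\end{theorem}

The proof, in Appendix~\ref{sec_proofT}, is a standard change of measure.

A \emph{pooled call} draws LLM $i$ with probability $w_i$ and records only its answer. A procedure made of pooled calls faces a single LLM with distribution $\bar p$, for which $T\ge1/\Delta+\bar p_*(1-\bar p_*)/\Delta^2\ge\bar p_*/(2\Delta^2)$. Here we used $\Delta\ge2\bar p_*-1$. Pooled voting therefore needs order $\bar p_*L/\Delta^2$ calls, whatever its stopping rule.

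\subsection{Missing mass}

The best $\pi$ in \eqref{eq_T} depends on the unknown variances. To measure what remains unknown after $n$ calls have been spread in proportion to the weights, define, for real $n>0$,
\begin{equation}\label{eq_H}
H_a(n)=\sum_{i:\,nw_i<1}w_ip_{ia}+\sum_{i:\,nw_i\ge1}w_iv_{ia}\,e^{-nw_iv_{ia}}.
\end{equation}
The first sum covers LLMs that may not have been called at all. The second covers LLMs that have been called but have not yet shown any variation with respect to $a$. It has the form of the missing mass of \citet{good1953}. Our complexity measure is
\begin{equation}\label{eq_N}
N^*(\ell)=\min\Bigl\{n\ge T\ell:\ H_a(n)\le\frac{n\Delta_a^2}{\ell}\ \text{ for all }a\in\cA\Bigr\},\qquad\ell>0.
\end{equation}
Each $H_a$ is nonincreasing and right-continuous. Hence the minimum exists, and the conditions in \eqref{eq_N} hold for all $n\ge N^*(\ell)$.

\begin{lemma}{\rm (Size of $N^*$)}\label{lem_basic}
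The function $N^*$ is nondecreasing and has the following properties.
\begin{enumerate}
\item[(i)] $N^*(y\ell)\le yN^*(\ell)$ for $y\ge1$.
\item[(ii)] $N^*(\ell)\le2\bar p_*\ell/\Delta^2$.
\item[(iii)] $N^*(\ell)\le\max\{T\ell,\ \sqrt{K\ell}/\Delta\}$.
\item[(iv)] For equal weights, $N^*(\ell)\le\max\{T\ell,\ K,\ (K/\ell)^{1/3}T\ell\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity is immediate, and (i) holds because $H_a$ is nonincreasing. For (ii), take $\pi=w$ in \eqref{eq_T} and use $\Delta\le\bar p_*$ and $H_a(n)\le\bar p_a$. Each term of \eqref{eq_H} is at most $1/n$, so $H_a(n)\le K/n$, which gives (iii). For equal weights and $n\ge K$, the inequality $\sqrt v\,e^{-mv}\le m^{-1/2}$ and Cauchy--Schwarz give
\[
H_a(n)\le\sqrt{K/n}\,\sum_iw_i\sqrt{v_{ia}}\le\Delta_a\sqrt{KT/n}.
\]
Since $1/\Delta_a\le T$, this is at most $n\Delta_a^2/\ell$ when $n\ge K^{1/3}\ell^{2/3}T$.
\end{proof}

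By (ii), $N^*(L)$ never exceeds the order of the pooled cost. It can be much smaller.

\begin{example}[Confident disagreement]
Two LLMs have weights $(1\pm\Delta)/2$. One always answers $1$ and the other always answers $2$. Then $N^*(L)$ has order $L/\Delta$, whereas pooled voting needs order $L/\Delta^2$.
\end{example}

\begin{example}[One undecided LLM]
Let $K\ge3$ be odd and let the weights be equal. One LLM answers $1$ with probability $(1+g)/2$ and $2$ otherwise, where $0<g\le1/K$. The others are deterministic and evenly split. Then $\Delta=g/K$, and $H_a(n)\le1/n$ for $n\ge K$. Hence $N^*(L)=TL$, which has order $L/g^2$. This is the cost of the undecided LLM alone. Pooled voting needs order $K^2L/g^2$.
\end{example}

\section{Choosing the LLM adaptively}\label{sec_alg}

\subsection{Estimation with a fixed budget}

Algorithm~\ref{alg_probe} estimates $\bar p_a$ for each $a$ in a finite set $B$. It calls each LLM in pairs, since exactly one member of a pair equals $a$ with probability $2v_{ia}$. A pilot sample estimates the variances, a convex program allocates further calls, and a fresh sample gives the estimates.

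\begin{algorithm}[h]
\caption{$\Probe(n,B,\eps,\ell)$: Confidence intervals for a finite set of answers}
\label{alg_probe}
\begin{algorithmic}[1]
\REQUIRE Budget $n\ge1$, finite $B\subseteq\cA$, positive tolerances $(\eps_a)_{a\in B}$, level $\ell>0$.
\STATE Merge the LLMs with $nw_i<1$, if there are any, into one LLM with index $0$ and their total weight $w_0$. A call to it picks a member $i$ with probability $w_i/w_0$. Below, $i$ ranges over the resulting LLMs.
\STATE Draw $m_i=\lceil nw_i\rceil$ pairs of answers from each $i$. Let $D_{ia}$ count the pairs that contain $a$ exactly once, and set $\hat v_{ia}=D_{ia}/(2m_i)$.
\STATE Choose reals $m_i'\ge0$ with $\sum_im_i'=n$ that minimize $\displaystyle\max_{a\in B}\frac1{\eps_a^2}\sum_i\frac{w_i^2\hat v_{ia}}{m_i+m_i'}$.
\STATE Draw $n_i=m_i+\lceil m_i'\rceil$ fresh pairs from each $i$. In this sample, let $N_{ia}$ count the occurrences of $a$, and let $D'_{ia}$ count the pairs that contain $a$ exactly once.
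\RETURN $\displaystyle\hat p_a=\sum_i\frac{w_iN_{ia}}{2n_i}$ and $\displaystyle\rho_a=\sqrt{2\ell\hat V_a}+\frac{2\ell}n$ for $a\in B$, where $\displaystyle\hat V_a=\sum_i\frac{w_i^2D'_{ia}}{2n_i^2}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}{\rm (Probe lemma)}\label{lem_probe}
Algorithm~\ref{alg_probe} makes at most $18n$ calls. Each of the following statements holds with probability at least $1-3|B|e^{-\ell}$.
\begin{enumerate}
\item[(i)] On any instance, $|\hat p_a-\bar p_a|\le\rho_a$ for all $a\in B$.
\item[(ii)] Suppose that the best answer is unique, $n\ge2^{14}N^*(\ell)$, and $\gamma$ satisfies $\Delta_a\le\gamma\eps_a$ for all $a\in B$. Then $\rho_a\le\gamma\eps_a/16$ for all $a\in B$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{sec_proofupper}. It allows many of the variance estimates to be wrong, and bounds their combined effect by $H_a$. This is why no union bound over the LLMs is needed.

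\subsection{The full procedure}

Algorithm~\ref{alg_main} works in independent epochs with doubling budgets. Each epoch shortlists the frequent answers, estimates their gaps at a low confidence level, and then verifies one candidate at a high confidence level.

\begin{algorithm}[h]
\caption{Best-of-$\infty$ with adaptive choice of the LLM}
\label{alg_main}
\begin{algorithmic}[1]
\REQUIRE Weights $w$, error probability $\delta$.
\FOR{$r=1,2,\dots$}
\STATE Set $n=2^r$ and $\delta_r=\delta/(100r^2)$.
\STATE \emph{Shortlist.} Make $n$ pooled calls. Let $N_{\rm top}$ be the largest count, and let $B$ be the set of answers with count at least $N_{\rm top}/4$.
\STATE If $N_{\rm top}<5\log(n/\delta_r)$, go to the next epoch. Otherwise, if $|B|=1$, \textbf{return} its element.
\STATE \emph{Explore.} Set $B'=B$.
\FOR{$s=1,\dots,\lfloor\sqrt n\rfloor$, as long as $|B'|>1$,}
\STATE Run $\Probe(n/s^2,B',\mathbf 1,\log(100s^2|B|))$ and set $g_a=\max_{b\in B'}\hat p_b-\hat p_a$ for $a\in B'$.
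\STATE Remove from $B'$ all $a$ with $g_a>4\max_{b\in B'}\rho_b$, and set $\eps_a=g_a$ for these answers.
\ENDFOR
\STATE If $|B'|>1$, go to the next epoch. Otherwise write $B'=\{\hat a\}$ and set $\eps_{\hat a}=\min_{a\in B\setminus\{\hat a\}}\eps_a$.
\STATE \emph{Verify.} Run $\Probe(n,B,\eps,\log(|B|/\delta_r))$.
\STATE If $\hat p_{\hat a}-\rho_{\hat a}>\hat p_a+\rho_a$ for all $a\in B\setminus\{\hat a\}$, \textbf{return} $\hat a$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Two quantities describe the overhead of not knowing the gaps. Let $\kappa$ be the number of distinct values of $\lfloor\log_2\Delta_a\rfloor$, and let
\[
\lambda=\log\Bigl(\frac3{\bar p_*}\log\frac3\Delta\Bigr).
\]
All gaps lie in $[\Delta,\bar p_*]$, and fewer than $2/\bar p_*$ answers have probability above $\bar p_*/2$. Hence
\[
\kappa\le2+\min\{\log_2(\bar p_*/\Delta),\ 2/\bar p_*\}.
\]
If $\bar p_*$ is bounded below, then $\kappa$ is bounded and $\lambda=\log\log(3/\Delta)+O(1)$, however large the answer set is.

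\begin{theorem}{\rm (Generation cost)}\label{thm_upper}
For all weights and every countable answer set, Algorithm~\ref{alg_main} is $\delta$-correct. On every instance with a unique best answer,
\[
\E[\tau]\le C\bigl(N^*(L)+\kappa^2N^*(\lambda)\bigr).
\]
\end{theorem}

Appendix~\ref{sec_proofupper} contains the proof.

\begin{corollary}{\rm (Optimality on each instance)}\label{cor_instance}
Suppose that the best answer is unique and $L\ge\kappa^4\lambda$. Then Algorithm~\ref{alg_main} satisfies
\[
\E[\tau]\le C\Bigl(TL+\frac{\sqrt{KL}}\Delta\Bigr).
\]
If also $K\le(T\Delta)^2L$, and in particular if $K\le L$, then its expected cost is at most a universal constant times that of any $\delta$-correct procedure on the same instance.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem_basic}(iii) to both terms of Theorem~\ref{thm_upper}, and compare with Theorem~\ref{thm_T}.
\end{proof}

Since $\bar p_*\ge\Delta$, we always have $\kappa^4\lambda\le C\log^5(3/\Delta)$. The comparison in the corollary includes procedures that were designed for the instance at hand.

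\section{The cost of finding the noisy LLMs}\label{sec_lower}

When $K$ is large, $N^*(L)$ can be far above $TL$. We now show that the excess is a property of the problem. In this section there are two answers, and for some $\beta\ge1$ the weights satisfy
\begin{equation}\label{eq_beta}
\frac1{\beta K}\le w_i\le\frac\beta K\qquad\text{for all }i.
\end{equation}

A procedure designed for one instance already knows which LLMs are noisy, so a lower bound on the cost of finding them must involve a family of instances. Given $p$ with gap $\Delta>0$, let $\cC(p)$ be the set of two-answer instances $q$ with the following properties.
\begin{itemize}
\item The gap of $q$ is at least $\Delta/2$.
\item For some permutation $\sigma$ of the LLMs, each variance $v_i(q)$ is either zero or within a factor $2\beta^4$ of $v_{\sigma(i)}(p)$.
\end{itemize}
For equal weights, these are the instances obtained by relabeling the LLMs, changing each variance by at most a factor of two, and making some LLMs deterministic, while keeping at least half of the gap.

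\begin{theorem}{\rm (Optimality for every variance profile)}\label{thm_lower}
Assume two answers, \eqref{eq_beta}, and $\delta\le1/64$. There are constants $c_\beta,C_\beta>0$, depending only on $\beta$, such that the following holds for every $K$ and every instance $p$ with a unique best answer. With $N^*$ and $\lambda$ computed at $p$,
\begin{align*}
\sup_{q\in\cC(p)}\E_q[\tau]&\ge c_\beta N^*(L)&&\text{for every $\delta$-correct procedure},\\
\sup_{q\in\cC(p)}\E_q[\tau]&\le C_\beta N^*(L+\lambda)&&\text{for Algorithm~\ref{alg_main}}.
\end{align*}
\end{theorem}

The procedure in the lower bound may know $p$, whereas Algorithm~\ref{alg_main} does not. Here $\lambda=\log\log(3/\Delta)+O(1)$, so the bounds match up to constants whenever $\delta\le1/\log(3/\Delta)$. An iterated logarithm is unavoidable for procedures that adapt to $\Delta$, already when $K=1$ \citep{farrell1964}.

The proof, in Appendix~\ref{sec_prooflower}, hides noisy LLMs among deterministic ones. With too few calls, a procedure cannot tell how many remain hidden, and a small change in their number reverses the winner.

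\begin{corollary}{\rm (Price of not knowing the variances)}\label{cor_price}
Consider two answers, equal weights, $\delta\le1/64$, and an even $K\ge L$. Every $\delta$-correct procedure has
\begin{enumerate}
\item[(i)] an instance on which $\E[\tau]\ge c\,(K/L)^{1/2}\,TL$, and
\item[(ii)] an instance on which $\E[\tau]\ge c\,(K/L)^{1/3}\,(TL+K)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq_Ttwo}, $T(q)\le CT(p)$ for $q\in\cC(p)$. By Theorem~\ref{thm_lower}, it is enough to find instances $p$ whose $N^*(L)$ is at least the stated quantity.

(i) Let all LLMs be deterministic, with $K/2+\lceil\sqrt{KL}/2\rceil$ of them answering $1$. Then $\sqrt{L/K}\le\Delta\le2\sqrt{L/K}$ and $TL\le\sqrt{KL}$. Since $H_1(n)\ge1/2$ for $n<K$, we have $N^*(L)\ge\min\{K,L/(2\Delta^2)\}\ge K/8$.

(ii) Let half of the LLMs favor each answer. Set $k=\lceil K^{2/3}L^{1/3}/2\rceil$ and take $0<u\le1/12$. Among those favoring $1$, let $k$ give the other answer with probability $u$. Among those favoring $2$, let $k$ give the other answer with probability $u(1+\sqrt{L/(2k)})\le2u$. The rest are deterministic. Then $\Delta=u\sqrt{2kL}/K$ and $S\le3k\sqrt u/K$, so $T\le C/\Delta$. At $n=K/(12u)$ we have $H_1(n)\ge ku/(2K)$, while $n\Delta^2/L=ku/(6K)$. Thus
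\[
N^*(L)>\frac K{12u}\ge\frac{(K/L)^{1/3}L}{12\Delta}.
\]
Finally, $TL\ge K$ when $u$ is small enough.
\end{proof}

By Lemma~\ref{lem_basic}(iii) and (iv), both factors are the largest that $N^*$ allows. Part (ii) shows that the excess cannot be explained by the need to call each LLM once.

\section{Conclusion}

The cost of reaching the best-of-$\infty$ answer of an ensemble can be far below the cost of pooled voting. It is bounded in terms of the variance within the LLMs and the missing mass of their unobserved variation. For arbitrary weights and answer sets, our algorithm is optimal on each instance under the conditions of Corollary~\ref{cor_instance}. For two answers and comparable weights, it is optimal for every $K$ in the sense of Theorem~\ref{thm_lower}.

We have not shown that the missing-mass term is tight for very unequal weights or for instances with more than two answers. There, for $L\ge\kappa^4\lambda$, our bounds differ by at most a factor $C(1+\sqrt{K/L})$. We count calls rather than tokens, have not optimized the constants, and report no experiments.

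\appendix

\section{Related work}\label{sec_related}

\paragraph{Stopping rules for majority voting}
\citet{aggarwal2023} and \citet{komiyama2025} stop sampling by Bayesian criteria. \citet{shah2020} and \citet{jain2022} study $\delta$-correct identification of a mode, and \citet{ota2026} certify a given answer when the answer set is unknown. These works treat a single stream of answers. \citet{huang2026} show that the rate can improve from $1/\Delta^2$ to $1/\Delta$ when each call reveals a probability vector. The alternative that gives our term $1/\Delta$ is the same as theirs. In our setting a call reveals only an answer.

\paragraph{Querying several LLMs}
\citet{dean2026} and \citet{li2026} allocate calls among LLMs in order to infer a true label, using information on how each LLM performs. \citet{zhang2026} study how to learn best-of-$\infty$ weights from finitely many problems and generations. We take the weights as given and assume nothing about the answer distributions on the test problem.

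\paragraph{Stratified sampling}
Allocating calls in proportion to $w_i\sqrt{v_i}$ is due to \citet{neyman1934}. \citet{carpentier2012} and \citet{carpentier2015} learn this allocation in order to estimate one mean with a fixed budget. They bound the excess variance, and a factor $K^{1/3}$ already appears in the worst-case rate of the former. These are the closest predecessors of Corollary~\ref{cor_price}(ii). Our bounds concern identification, hold for each variance profile, and lose no logarithm of $K$. \citet{spertus2024} give sequential tests for a stratified mean. The use of a pilot sample of pairs to estimate a variance follows \citet{dagum2000}.

\paragraph{Pure exploration in bandits}
With finitely many answers, our problem belongs to the family studied by \citet{garivier2016}, \citet{juneja2019} and \citet{russac2021}. Their methods attain the exact leading constant as $\delta\to0$ on a fixed instance, which we do not attempt. The standard stopping thresholds grow with the number of arms involved in a comparison \citep{kaufmann2021}, and here that number is $K$. Elimination with optimal designs \citep{fiez2019} avoids this, but uses a known bound on the noise, which would give $1/\Delta^2$ here. Algorithm~\ref{alg_main} combines such elimination with the explore-then-verify structure of \citet{karnin2016}. \citet{chen2017} and \citet{simchowitz2017} use permutations of the arms to prove lower bounds beyond the limit $\delta\to0$. To our knowledge, the complexity \eqref{eq_N} and the matching bounds of Theorem~\ref{thm_lower} are new.

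\section{Proof of Theorem \ref{thm_T}}\label{sec_proofT}

\begin{proof}
Assume that $n=\E[\tau]$ is finite, and let $n_i$ be the expected number of calls to LLM $i$. Write $\kl$ for the divergence between Bernoulli distributions. Set $L'=\kl(1-\delta,\delta)$, which is at least $L/3$ for $\delta\le1/4$. If $a^*$ is not a best answer of an instance $q$, then
\begin{equation}\label{eq_change}
\sum_in_i\KL(p_i\|q_i)\ge L'.
\end{equation}
This is the usual change of measure \citep{kaufmann2016}. It follows by applying the chain rule and data processing to the event that $a^*$ is returned within $t$ calls, and letting $t\to\infty$.

First take $b\ne a^*$ with $\Delta_b=\Delta$. Let $q_i$ answer $b$ with probability $\eta>\Delta/(1+\Delta)$ and follow $p_i$ otherwise. Then $\bar q_b>\bar q_{a^*}$ and $\KL(p_i\|q_i)\le-\log(1-\eta)$. Letting $\eta$ decrease to $\Delta/(1+\Delta)$ gives $n\ge L'/\log(1+\Delta)\ge L'/\Delta$.

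Next fix any $b\ne a^*$. Let $f=\mathbf 1_b-\mathbf 1_{a^*}$ have mean $\mu_i$ and variance $s_i^2$ under $p_i$, so that $s_i^2\ge v_{ib}+v_{ia^*}$. Put
\[
\tilde n_i=n_i+nw_i,\qquad U=\sum_i\frac{w_i^2s_i^2}{\tilde n_i}.
\]
We claim that $U\le8\Delta_b^2/L'$. Suppose not, and set
\[
\eta_i=\frac{2\Delta_bw_i}{U\tilde n_i}\le\frac{L'}{4n\Delta_b}\le\frac14,\qquad q_{ia}=p_{ia}\bigl(1+\eta_i(f(a)-\mu_i)\bigr).
\]
Each $q_i$ is a distribution, and $\bar q_b-\bar q_{a^*}=-\Delta_b+\sum_iw_i\eta_is_i^2=\Delta_b>0$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
\[
\sum_in_i\KL(p_i\|q_i)\le\sum_i\tilde n_i\eta_i^2s_i^2=\frac{4\Delta_b^2}U<L'.
\]
This contradicts \eqref{eq_change} and proves the claim.

With $\pi_i=\tilde n_i/(2n)$, the supremum in \eqref{eq_T} is therefore at most $16n/L'$. The answer $a^*$ is covered by choosing $b$ with $\Delta_b=\Delta$. Hence $T\le17n/L'\le51n/L$.
\end{proof}

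\section{Proof of Theorem \ref{thm_upper}}\label{sec_proofupper}

Let $X$ be a sum of independent variables in $[0,h]$, with $\E X=\mu$. Markov's inequality for $e^{\pm X/h}$ shows that each of
\begin{equation}\label{eq_chernoff}
X\le2\mu+h\ell,\qquad\mu\le2X+2h\ell
\end{equation}
fails with probability at most $e^{-\ell}$. We also use the Chernoff bound $\PP[X<\mu/2]\le e^{-\mu/(8h)}$, and Bernstein's inequality, by which $|X-\mu|\le\sqrt{2\ell\operatorname{Var}X}+2h\ell/3$ with probability at least $1-2e^{-\ell}$.

\subsection{Proof of Lemma \ref{lem_probe}}

\begin{proof}
After merging there are at most $n+1$ LLMs. Thus $\sum_im_i\le3n$ and $\sum_in_i\le6n$, so there are at most $18n$ calls. Note that $w_i/n_i\le w_i/m_i\le1/n$.

(i) Condition on the pilot and put $V_a=\sum_iw_i^2v_{ia}/n_i$. The estimate $\hat p_a$ has mean $\bar p_a$, variance $V_a/2$, and summands at most $1/(2n)$. The estimate $\hat V_a$ has mean $V_a$ and summands at most $1/(2n^2)$. With probability at least $1-3e^{-\ell}$,
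\[
|\hat p_a-\bar p_a|\le\sqrt{\ell V_a}+\frac\ell{3n}\qquad\text{and}\qquad V_a\le2\hat V_a+\frac\ell{n^2}.
\]
These imply $|\hat p_a-\bar p_a|\le\rho_a$. Take a union bound over $B$.

(ii) Let $A=2^{14}$ and $U_a=\gamma^2\eps_a^2/(A\ell)$. From $n\ge AN^*(\ell)\ge A\ell/\Delta$ and \eqref{eq_N}, we have for $a\in B$
\begin{equation}\label{eq_three}
\frac{T\Delta_a^2}n\le U_a,\qquad\frac{H_a(n/8)}n\le U_a,\qquad\frac{8\ell}{n^2}\le U_a.
\end{equation}
Let $I=\{i:nw_i\ge1\}$ be the set of original LLMs that were not merged. The merged LLM satisfies
\begin{equation}\label{eq_merged}
\frac{w_0^2v_{0a}}{m_0}\le\frac1n\sum_{i\notin I}w_ip_{ia}\le\frac{H_a(n)}n\le U_a.
\end{equation}

\emph{The program has a good solution.} Choose $\pi$ with $\sum_iw_i^2v_{ia}/\pi_i\le T\Delta_a^2$ for all $a$. Consider the feasible point with $m_i'=n\pi_i$ on $I$ and the remainder on the merged LLM. At this point, $\sum_iw_i^2\hat v_{ia}/(m_i+m_i')$ has mean at most $2U_a$ and summands at most $1/(2n^2)$. By \eqref{eq_chernoff}, it is at most $5U_a$ for all $a\in B$, except with probability $|B|e^{-\ell}$. The ratio $U_a/\eps_a^2$ does not depend on $a$, so the minimizer then satisfies
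\begin{equation}\label{eq_design}
\sum_i\frac{w_i^2\hat v_{ia}}{n_i}\le5U_a\qquad\text{for all }a\in B.
\end{equation}

\emph{Underestimated variances contribute little.} Fix $a\in B$. For $i\in I$ put $y_i=nw_iv_{ia}$, and let
\[
Y=\sum_{i\in I}y_i\mathbf 1[\hat v_{ia}<v_{ia}/2].
\]
The indicators are independent, and the $i$th has mean at most $e^{-m_iv_{ia}/4}\le e^{-y_i/4}$. Therefore
\[
\E e^{Y/8}\le\prod_{i\in I}\Bigl(1+e^{-y_i/4}\bigl(e^{y_i/8}-1\bigr)\Bigr)\le\exp\Bigl(\frac18\sum_{i\in I}y_ie^{-y_i/8}\Bigr).
\]
So $Y\le\sum_{i\in I}y_ie^{-y_i/8}+8\ell$, except with probability $e^{-\ell}$. Split $V_a$ into the LLMs of $I$ with $\hat v_{ia}\ge v_{ia}/2$, the merged LLM, and the rest. By \eqref{eq_design}, \eqref{eq_merged} and \eqref{eq_three},
\[
V_a\le10U_a+\frac1n\sum_{i\notin I}w_ip_{ia}+\frac Y{n^2}\le10U_a+\frac{H_a(n/8)}n+\frac{8\ell}{n^2}\le12U_a.
\]

\emph{The radius is small.} Given the pilot, \eqref{eq_chernoff} yields $\hat V_a\le25U_a$, except with probability $e^{-\ell}$. Then
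\[
\rho_a\le\bigl(\sqrt{50/A}+2/A\bigr)\gamma\eps_a\le\gamma\eps_a/16.
\]
The total failure probability is at most $3|B|e^{-\ell}$.
\end{proof}

\subsection{Correctness and stopping time}

\begin{proof}[Proof of Theorem \ref{thm_upper}]
\emph{Shortlist.} Fix any best answer $a^*$, and let $N_a$ be the counts in the $n$ pooled calls of epoch $r$. For $a\ne a^*$ put $W_a=N_a(3/2)^{N_a}(1/2)^{N_{a^*}}$. The multinomial generating function gives
\[
\E W_a=\tfrac32n\bar p_a\bigl(1+(\bar p_a-\bar p_*)/2\bigr)^{n-1}\le\tfrac32n\bar p_a.
\]
If $a^*\notin B$, then $N_{a^*}<N_{\rm top}/4$. An answer with the top count then has $W_a\ge N_{\rm top}e^{N_{\rm top}/5}$, because $\frac32\cdot2^{-1/4}>e^{1/5}$. Markov's inequality for $\sum_aW_a$ gives
\begin{equation}\label{eq_short}
\PP\bigl[N_{\rm top}\ge5\log(n/\delta_r),\ a^*\notin B\bigr]\le\delta_r.
\end{equation}

\emph{Correctness.} Epoch $r$ returns an answer that is not best only on the event in \eqref{eq_short}, or if an interval in the verification step fails. By Lemma~\ref{lem_probe}(i), the total error probability is at most $\sum_r4\delta_r\le\delta$.

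\emph{A large epoch succeeds.} Suppose that $a^*$ is unique and that $n=2^r$ satisfies
\begin{equation}\label{eq_large}
n\bar p_*\ge10\log\frac n{\delta_r},\qquad n\ge2^{14}\kappa^2N^*\Bigl(\log\frac{800\kappa^2}{\bar p_*}\Bigr),\qquad n\ge2^{14}N^*\Bigl(\log\frac8{\bar p_*\delta_r}\Bigr).
\end{equation}
By the Chernoff bound and \eqref{eq_short}, except with probability $2\delta_r$, we have $N_{\rm top}\ge n\bar p_*/2\ge5\log(n/\delta_r)$ and $a^*\in B$. Then $|B|\le4n/N_{\rm top}\le8/\bar p_*$. If $|B|=1$, the algorithm stops.

Otherwise consider an exploration round $s\le\kappa$ with $a^*\in B'$. Lemma~\ref{lem_probe} applies with $\gamma=\max_{a\in B'}\Delta_a$. Its conclusions fail in one of these rounds with probability at most $\sum_s6/(100s^2)<1/10$. Assume that they hold, and put $\rho=\max_{a\in B'}\rho_a\le\gamma/16$. Then $|g_a-(\bar p_*-\bar p_a)|\le2\rho$, with three consequences.
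\begin{itemize}
\item The answer $a^*$ is not removed.
\item Every $a\ne a^*$ with $\Delta_a\ge\gamma/2$ is removed. So the largest remaining value of $\lfloor\log_2\Delta_a\rfloor$ among the rivals disappears.
\item Every removed answer satisfies $\eps_a/2\le\Delta_a\le3\eps_a/2$.
\end{itemize}
After at most $\kappa\le\sqrt n$ rounds, only $a^*$ remains, and $\Delta\le3\eps_{a^*}/2$.

Lemma~\ref{lem_probe} now applies to the verification step with $\gamma=3/2$. Except with probability $6\delta_r$, all intervals are valid, and each rival $a\in B$ satisfies
\[
\max\{\rho_a,\rho_{a^*}\}\le\tfrac3{32}\eps_a\le\tfrac3{16}\Delta_a.
\]
Then $2\rho_a+2\rho_{a^*}<\Delta_a$, and the algorithm stops. Thus an epoch that satisfies \eqref{eq_large} fails to stop with probability at most $8\delta_r+1/10<1/4$.

\emph{Expected cost.} Put $R=N^*(L)+\kappa^2N^*(\lambda)$ and write $2^r=yR$. We show that \eqref{eq_large} holds whenever $y$ exceeds a universal constant.

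For the first condition, $N^*(\ell)\ge\ell/\bar p_*$ gives $n\bar p_*\ge y(L+\lambda)$, while $\log(n/\delta_r)\le2\log(n\bar p_*)+C(L+\lambda)$. The second follows from $\log(800\kappa^2/\bar p_*)\le C\lambda$ and Lemma~\ref{lem_basic}(i). For the third, Lemma~\ref{lem_basic}(ii) gives $R\le2(L+\kappa^2\lambda)/\Delta^2$, and so $\log r\le C(L+\lambda+\log y)$. By Lemma~\ref{lem_basic}(i), the right-hand side of the third condition is at most $CR\log y$, which is at most $yR$ for large $y$.

Hence \eqref{eq_large} holds for all $r\ge r_0$, where $2^{r_0}\le CR$. Epoch $r$ makes at most $(1+18\sum_ss^{-2}+18)2^r\le49\cdot2^r$ calls. The epochs use independent samples, so
\[
\E[\tau]\le49\sum_{r\ge1}2^r\,4^{-\max\{r-r_0,0\}}\le CR.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm_lower}}\label{sec_prooflower}

In this appendix, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\beta$. Quantities without a further index refer to $p$, whose best answer we take to be $1$.

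\subsection{The upper bound}

For $q\in\cC(p)$ we have $\kappa(q)=1$, $\lambda(q)\le C\lambda$, and, by \eqref{eq_Ttwo}, $T(q)\le CT$. By Theorem~\ref{thm_upper} and Lemma~\ref{lem_basic}(i), it suffices to show that $N_q^*(\ell)\le Cn$, where $n=N^*(\ell)$.

If $n<K/\beta$, then $nw_i<1$ for all $i$. So $1/2\le H_1(n)\le n\Delta^2/\ell$, and Lemma~\ref{lem_basic}(ii) gives $N_q^*(\ell)\le8\ell/\Delta^2\le16n$.

Otherwise put $D=2\beta^6$, so that $Dnw_i\ge1$ for all $i$. Each $w_iv_i(q)$ is zero or within a factor $D$ of $w_{\sigma(i)}v_{\sigma(i)}$. For both answers,
\[
H^q_a(Dn)\le D\sum_iw_iv_ie^{-nw_iv_i}\le DH_1(n)\le\frac{4Dn\,\Delta(q)^2}\ell.
\]
Hence $N^*_q(\ell)\le\max\{T(q)\ell,4Dn\}\le Cn$.

\subsection{Preparation for the lower bound}

Fix a $\delta$-correct procedure and let $t=\sup_{q\in\cC(p)}\E_q[\tau]$. By Theorem~\ref{thm_T}, $t\ge TL/51$. Suppose that $N^*(L)>M^2t$. We derive a contradiction when $M$ is large enough in terms of $\beta$. No constant below depends on $M$.

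Put $n=Mt$ and $Q=n^2\Delta^2/L$. Since $TL\le Mn<N^*(L)$, some answer $a$ has
\begin{equation}\label{eq_contra}
H:=H_a(n)\ge H_a(Mn)>\frac{Mn\Delta^2}L=\frac{MQ}n.
\end{equation}
Using $H\le\min\{1,K/n\}$, $n\ge MTL/51\ge TL$ and \eqref{eq_Ttwo}, we obtain
\begin{equation}\label{eq_regime}
\Delta+S^2\le\frac1M,\qquad n\Delta^2\le L,\qquad K\ge ML,\qquad n\Delta\ge cML,\qquad Q\ge cMn\Delta.
\end{equation}

\paragraph{Sides and dissent}
The \emph{side} of an LLM is its more probable answer under $p$, with ties broken arbitrarily. A \emph{dissent} is an occurrence of the other answer. Let $u_i\le1/2$ be its probability, and call $x_i=w_iu_i$ the \emph{dissent mass}. Changing the total dissent mass of one side by $x$ changes the \emph{margin} $\bar p_1-\bar p_2$ by $\pm2x$.

We have $v_i\le u_i\le2v_i\le\sqrt{v_i}$, and so $\sum_ix_i\le S$. Each side therefore has weight at least $(1-\Delta)/2-S\ge1/3$, and has at least $K/(3\beta)$ members.

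\paragraph{Moving the dissent}
Consider a side with $K'$ members. Let $Z$ consist of the $\lfloor K'/6\rfloor$ members with the smallest $x_i$. Then $Z$ carries at most a sixth of the side's dissent mass, and $|Z|\ge4K'/25\ge cK$. Let $J$ be any set of members, called \emph{donors}, that also carries at most a sixth of this mass. We build a random instance in three steps.
\begin{enumerate}
\item \emph{Clear.} Set the dissent probability to zero on $Z\cup J$.
\item \emph{Plant.} Choose some LLMs in $Z$ at random, and match them to distinct donors. An LLM matched to $j$ receives a dissent mass in $[x_j/(2\beta^2),\,x_j/\beta^2]$.
\item \emph{Restore.} Multiply the dissent probabilities of the side's members outside $Z\cup J$ by one nonrandom factor, so that the expected dissent mass of the side is the same as in $p$.
\end{enumerate}
At most a third of the mass is cleared, and no more is planted than was cleared. So the factor can be taken in $[1,3/2]$, and it changes each variance by at most a factor of two. A planted LLM has dissent probability in $[u_j/(2\beta^4),u_j]$, and its variance is within a factor $2\beta^4$ of its donor's. The new instance therefore belongs to $\cC(p)$ whenever its gap is at least $\Delta/2$. Its expected margin is $\Delta$.

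\paragraph{Two priors}
Let $E$ be the event that the procedure returns $1$ within $4t$ calls. We will construct two priors on instances. The first gives probability at least $1-\delta$ to instances in $\cC(p)$ with best answer $1$. The second gives probability at least $1-\delta$ to instances with unique best answer $2$. Let $\PP$ and $\PP'$ be the resulting laws of the run, cut off after $\lfloor4t\rfloor$ calls. By Markov's inequality and $\delta$-correctness,
\begin{equation}\label{eq_test}
\PP[E]\ge(1-\delta)(3/4-\delta)\ge1/2,\qquad\PP'[E]\le2\delta.
\end{equation}
Data processing and $\delta\le1/64$ then give
\begin{equation}\label{eq_KL}
\KL(\PP\|\PP')\ge\tfrac12\log\frac1{2\delta}-\log2\ge L/4.
\end{equation}

There are three cases. The first is $n<\beta K$. If instead $n\ge\beta K$, then $nw_i\ge1$ for all $i$, and $H\le\sum_ix_ie^{-nx_i/2}$. On one of the two sides, either the LLMs with $x_i\le1/n$ or those with $x_i>1/n$ contribute at least $H/4$ to this sum. These are the other two cases.

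\subsection{Case 1: Most LLMs are never called}

Suppose that $n<\beta K$. Clear and restore on both sides, with no donors and nothing planted. This gives deterministic sets $Z_1$ and $Z_2$, each of weight at least $c$. Consider the prior under which each LLM in $Z_1\cup Z_2$ independently becomes an LLM that always answers $1$, with probability $\theta$, and otherwise one that always answers $2$. The expected margin is
\[
\Delta+2(\theta-\theta_0)\,w(Z_1\cup Z_2),\qquad\theta_0=\frac{w(Z_1)}{w(Z_1\cup Z_2)}\in[c,1-c].
\]
Let $\Delta'=\max\{\Delta,4\sqrt{\beta L/K}\}$, which is $O(M^{-1/2})$ by \eqref{eq_regime}. Choose $\theta_\pm=\theta_0+O(\Delta')$ so that the expected margin is $\pm\Delta'$. Since $\sum_iw_i^2\le\beta/K$, Hoeffding's inequality shows that the margin deviates from its mean by more than $\Delta'/2$ with probability at most $2e^{-2L}\le\delta$. So \eqref{eq_KL} applies to these two priors.

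The first call to an LLM in $Z_1\cup Z_2$ contributes $\kl(\theta_+,\theta_-)\le C\Delta'^2$ to the divergence, and other calls contribute nothing. Using $n\Delta^2\le L$ and $n<\beta K$, we get
\[
\KL(\PP\|\PP')\le Ct\Delta'^2\le CL/M,
\]
which contradicts \eqref{eq_KL}.

\subsection{Case 2: Dissent is too rare to locate}

Suppose that, on one side, the masses $x_i\le1/n$ sum to at least $H/4>Q/(4n)$. Choose donors among them in decreasing order of $x_i$, until their total $X$ first reaches $Q/(200n)$. Since $Q\ge200$,
\[
\frac Q{200n}\le X\le\frac Q{100n}.
\]
The donors carry at most $1/25$ of the mass from which they were chosen. They were taken in decreasing order, so $|J|\le K'/25\le|Z|/2$. We can therefore choose disjoint groups $Z_j\subseteq Z$, for $j\in J$, with $|Z_j|=\lceil|Z|x_j/(2X)\rceil$.

Under the prior with parameter $\theta$, each donor $j$ is active independently with probability $\theta$. If it is active, a uniformly chosen member of $Z_j$ is planted with dissent mass $x_j/\beta^2$. The first prior has $\theta=1/2$, and we restore with respect to it. The second keeps the same restoring factor and has $\theta=1/2\pm\eta$, where
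\[
\eta=\frac{\beta^2\Delta}X\le\frac{Cn\Delta}Q\le\frac CM.
\]
The sign is chosen so that the expected margin is $-\Delta$.

We have $\sum_{j\in J}x_j^2\le X/n\le\Delta^2/(100L)$. By Hoeffding's inequality, under either prior the margin deviates from its mean by more than $\Delta/2$ with probability at most $2e^{-12L}\le\delta$. So \eqref{eq_KL} applies.

We bound the divergence one call at a time. Given any history, the groups are independent under both priors. A call outside the groups contributes nothing. Neither does a call in a group that has already shown a dissent, because its planted LLM is then known.

Consider a call to $i\in Z_j$ when $Z_j$ has shown no dissent. For $i'\in Z_j$, let $k_{i'}$ be the number of earlier calls to $i'$, and let $u'_{i'}=x_j/(\beta^2w_{i'})$. Put
\[
\alpha=\frac{u'_i(1-u'_i)^{k_i}}{|Z_j|},\qquad F=\frac1{|Z_j|}\sum_{i'\in Z_j}(1-u'_{i'})^{k_{i'}}\in[\alpha,1].
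\]
The conditional probability of a dissent is
\[
\varphi_\theta=\frac{\theta\alpha}{1-\theta+\theta F}.
\]
By the choice of the group sizes, $\varphi_{1/2}\le\alpha\le u_i'/|Z_j|\le CX$. The log odds of $\varphi_\theta$ equal $\log(\theta\alpha)-\log(1-\theta(1-F+\alpha))$. Their derivative in $\theta$ lies in $[0,\theta^{-1}+(1-\theta)^{-1}]$. So they differ between the two priors by some $\zeta$ with $|\zeta|\le6\eta\le1$, and the call contributes
\[
\log\bigl(1-\varphi_{1/2}+\varphi_{1/2}e^\zeta\bigr)-\varphi_{1/2}\zeta\le\varphi_{1/2}\zeta^2\le CX\eta^2.
\]
Summing over at most $4t$ calls,
\[
\KL(\PP\|\PP')\le\frac{Ct\Delta^2}X\le\frac{Ctn\Delta^2}Q=\frac{CL}M,
\]
which contradicts \eqref{eq_KL}.

\subsection{Case 3: Some noisy LLMs stay hidden}

Suppose that, on one side, $\sum_{x_i>1/n}x_ie^{-nx_i/2}\ge H/4$. Divide these LLMs into classes $y<nx_i\le2y$, for $y=1,2,4,\dots$, with sizes $k_y$. By \eqref{eq_contra},
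\[
\frac{MQ}4\le\sum_y2y\,k_ye^{-y/2}\le\Bigl(\sum_y2ye^{-y/4}\Bigr)\max_yk_ye^{-y/4}.
\]
The sum in parentheses is a universal constant. Fix a maximizing $y$ and put
\[
k=\lfloor k_y/25\rfloor\le|Z|/4,\qquad h=e^{-y/4},\qquad G=kh\ge cMQ,\qquad x=\frac y{\beta^2n}.
\]
Take $k$ members of this class as donors. They carry at most $2/25$ of its dissent mass.

The first prior plants mass $x$ at each member of a uniform $k$-subset of $Z$. After restoring, its margin is exactly $\Delta$. The second prior keeps the same restoring factor and uses a uniform $(k+d)$-subset. Here $|d|=\lceil\Delta/x\rceil\le Cn\Delta$, and the sign of $d$ is chosen so that the margin is negative. By \eqref{eq_regime},
\begin{equation}\label{eq_d}
\frac{d^2}G\le\frac{CL}M,\qquad\frac{|d|}G\le\frac CM.
\end{equation}
In particular $0\le k+d\le|Z|$, and \eqref{eq_test} applies. We bound the likelihood ratio after adding information to the record of the run.

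\paragraph{The enlarged record}
Let $m=\lfloor32t/|Z|\rfloor$. At most $|Z|/8$ LLMs are called more than $m$ times. A planted LLM $i$ has dissent probability $x/w_i\le1/2$, and $mx/w_i\le Cy/M$. Its first $m$ answers therefore contain no dissent with probability
\[
h_i=(1-x/w_i)^m\ge e^{-2mx/w_i}\ge h.
\]
Generate these answers in advance. If they contain no dissent, declare the LLM \emph{masked} with probability $h/h_i$. Each planted LLM is then masked independently with probability exactly $h$.

The record lists at the outset the planted LLMs that are not masked. The remaining members of $Z$ are \emph{unresolved}. When an unresolved LLM is called for the $(m+1)$th time, the record states whether it is planted, and it becomes resolved. An LLM never dissents while it is unresolved.

Let $z$ be the number of unresolved LLMs at the end of the run. Let $R$ be $k$ minus the number of LLMs that the record shows to be planted. Under a prior with $k+j$ planted LLMs, exactly $R+j$ of the unresolved ones must be planted and masked. The probability of the record is therefore
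\[
\Lambda_j=\binom z{R+j}h^{R+j}\Big/\binom{|Z|}{k+j}
\]
times a factor that does not depend on $j$. Hence the likelihood ratio of $\PP'$ to $\PP$ is $\Lambda_d/\Lambda_0$, and
\begin{equation}\label{eq_step}
\frac{\Lambda_{j+1}}{\Lambda_j}=\frac{z-R-j}{R+j+1}\cdot\frac{h(k+j+1)}{|Z|-k-j}.
\end{equation}

\paragraph{The ratio on a typical record}
Under $\PP$, the initial number $R_0$ of masked LLMs is binomial with mean $G$. By Chebyshev's inequality, $|R_0-G|\le3\sqrt G$ with probability at least $8/9$.

Condition on the initial list, and let $f$ be the current fraction of unresolved LLMs that are masked. It starts at
\[
f_0=\frac{R_0}{|Z|-k+R_0}\in\Bigl[\frac{R_0}{|Z|},\frac14\Bigr].
\]
Given the record so far, the remaining masked LLMs form a uniform subset of the unresolved ones. So the next LLM to be resolved is masked with probability $f$, whichever one the procedure chooses. Thus $f$ is a martingale.

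At least $5|Z|/8$ LLMs always remain unresolved, so each step has conditional variance at most $4f/|Z|^2$. There are at most $|Z|/8$ steps. The final value $f=R/z$ therefore satisfies
\[
\E\bigl[(f-f_0)^2\bigr]\le\frac{f_0}{2|Z|}\le\frac{f_0^2}{2R_0},
\]
and $|f/f_0-1|\le2/\sqrt{R_0}$ with conditional probability at least $7/8$.

Both deviation bounds hold on an event $E'$ with $\PP[E']\ge3/4$. On this event,
\[
\frac R{z-R}=\frac{hk}{|Z|-k}\bigl(1+O(G^{-1/2})\bigr),\qquad\min\{R,\ z-R,\ k,\ |Z|-k\}\ge cG.
\]
For $|j|\le|d|$, the ratio \eqref{eq_step} is then $1+O(G^{-1/2}+|d|/G)$. Multiplying $|d|$ such ratios, or their reciprocals, and using \eqref{eq_d}, we obtain
\[
\log\frac{\Lambda_d}{\Lambda_0}\ge-C\Bigl(\frac{|d|}{\sqrt G}+\frac{d^2}G\Bigr)\ge-\frac L4\qquad\text{on }E'.
\]
Consequently
\[
\PP'[E]\ge\delta^{1/4}\,\PP[E\cap E']\ge\delta^{1/4}/4>2\delta,
\]
which contradicts \eqref{eq_test}.

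All three cases are impossible. Hence $t\ge N^*(L)/M^2$, which proves Theorem~\ref{thm_lower}. \qed

\end{document}
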